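# Learning via Finitely Many Queries: A Proof by Omitted Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee proved that a learner with $k$ boolean queries can identify a class of computable functions that no team of $2^k-1$ passive learners can identify, even behaviorally and with a bounded number of errors. This work gives a short, self-contained proof for all $k$ and all query languages. The queries count the values that the target function omits, and the largest omitted value describes the function. A given team is defeated by one program, selected by one maximal choice. Neither the recursion theorem nor any earlier result on teams is used.

## 1 Introduction

In Gold's model of learning [Gol67], a machine reads the values of a computable function $f$ and conjectures programs for it. The criterion $EX$ requires the conjectures to settle on one correct program. The weaker criterion $BC^a$ [CS83] requires only that almost every conjecture make at most $a$ errors. A learner can be strengthened by placing it in a team, of which only one member has to succeed [Smi82], or by letting it put questions about $f$ to a teacher in a logical language $L$ [GS92].

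Lee [Lee] introduced the type $QEX(L)\langle k\rangle$, in which the learner sees the data and may ask $k$ questions. A team of $2^k$ machines can imitate such a learner by trying every sequence of answers. Lee's main theorem [Lee, Theorem 3.5] says that a smaller team cannot, even if errors are tolerated. For every $L$ and every $k\ge 1$,

$$QEX(L)\langle k\rangle-\bigcup_{a=0}^{\infty}[1,2^k-1]BC^a\neq\emptyset. \tag{1}$$

Lee's argument, written out for $k=2$, adapts Smith's proof of the team hierarchy [Smi82]. The domain is split into $2^k$ infinite parts, and an index for $f$ is stored at the last descent of $f$ along one of them. The number of times that $f$ covers $\mathbb N$ indicates which part to read. A team is attacked by a succession of up to $2^k$ programs obtained from the recursion theorem. Each takes over where its predecessor stalls, and must respect the accumulated monotonicity conditions as well as a condition on multiplicities.

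Our proof of (1) comes from different answers to three questions.

- *Where should the index be stored?* We store it in a value that $f$ never takes. The set of omitted values then carries both the index and the answers to the queries. The only constraint left on the diagonalization is to avoid a finite set of values.
- *Does the program need its own index?* No. The omitted value codes the program's finite list of parameters, so self-reference and padding are unnecessary.
- *What if the program stalls?* It does not. We forbid as many values as we can while disabling at least that many team members. A stalled search would let us forbid one more.

Several ingredients are inherited. Binary search on a property of the range is from [Lee]. Giving up one coding opportunity for each disabled machine is the idea behind [Smi82] and [Lee], and our maximal choice is a static form of it. Fact 3.2 is the usual diagonalization step against a learner that succeeds on a dense class; compare [Bar74, BB75, CS83]. It is also a familiar observation in language learning that a cofinite set can be identified from an enumeration when the size of its complement is known. Our contribution is the omitted-value witness and the one-program argument that it permits. We know of no earlier proof of this form. The comparison above is with the preliminary version of [Lee]; of the journal version we have seen only the abstract.

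Further comparisons of queries with teams appear in [GKPSZ95], and [JORS99] gives general background.

## 2 Notation and Basic Definitions

Fix an acceptable numbering $\{\varphi_i\}_{i\in\mathbb N}$ of the partial computable functions. From computability theory we need only dovetailing and the $s$-$m$-$n$ theorem [Rog67], in this form: for every partial computable $\psi$ there is a total computable $p$ with $\varphi_{p(e)}(x)=\psi(e,x)$.

A *string* is a finite sequence of natural numbers. If $f$ is a function or a string, $f[t]$ denotes $(f(0),\dots,f(t-1))$. We say that $f$ *avoids* a set $F$ if none of its values lies in $F$. For $f:\mathbb N\to\mathbb N$, the set of *omitted values* is $O(f)=\mathbb N-\operatorname{rng}(f)$. We write $\psi=^a f$ if $\psi(x)$ is defined and equal to $f(x)$ for all but at most $a$ arguments $x$.

### 2.1 Query Languages and Inference Models

An *inference machine* $M$ is a total computable map from strings to programs. It *$EX$-learns* $f$ if $M(f[t])$ converges to an index for $f$. It *$BC^a$-learns* $f$ if $\varphi_{M(f[t])}=^a f$ for all sufficiently large $t$. For a criterion $\mathcal I$, a class belongs to $[1,n]\mathcal I$ if there are $n$ machines such that each function in the class is $\mathcal I$-learned by at least one of them.

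Every query language contains first order logic with equality, numerals, and a symbol $\mathcal F$ for the target function. The language with nothing else is $[\emptyset]$. A class belongs to $Q\mathcal I(L)\langle k\rangle$ if one machine $\mathcal I$-learns each of its members from the data and the truth values of at most $k$ adaptively chosen sentences of $L$. When the number of queries is unrestricted we write $Q\mathcal I(L)$.

## 3 Main Results

We treat all error bounds together.

**Definition 3.1** Let $M$ be a machine and let $s\in\mathbb N$.

- a) $M$ *approximates* $f$ if $M$ $BC^a$-learns $f$ for some $a\in\mathbb N$.
- b) A string $\tau$ *$s$-refutes* $M$ if, for some $t$ with $s\le t\le|\tau|$, there are at least $s$ arguments $x<|\tau|$ at which $\varphi_{M(\tau[t])}(x)$ is defined and differs from $\tau(x)$.

Relation b) is computably enumerable in $\tau$, $s$ and an index for $M$.

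**Fact 3.2**

- a) If for every $s$ some initial segment of $f$ $s$-refutes $M$, then $M$ does not approximate $f$.
- b) Let $G$ be finite. Suppose that $M$ approximates a function $h$ that extends the string $\rho$ and avoids $G$. Then for every $s$, some string extending $\rho$ avoids $G$ and $s$-refutes $M$.

**Proof:** a) For every $s$, some conjecture $M(f[t])$ with $t\ge s$ makes at least $s$ errors. Hence no error bound holds for all large $t$.

b) Let $M$ $BC^a$-learn $h$, and take $t\ge\max(s,|\rho|)$ with $\varphi_{M(h[t])}=^a h$. Extend $h[t]$ to a string $\tau$ by $a+s$ new entries, choosing each $\tau(x)$ outside $G\cup\{h(x)\}$. At least $s$ of these new arguments satisfy $\varphi_{M(h[t])}(x)=h(x)\neq\tau(x)$. ■

**Theorem 3.3** ([Lee, Theorem 3.5]) For every query language $L$ and every $k\ge1$,

$$QEX(L)\langle k\rangle-\bigcup_{a=0}^{\infty}[1,2^k-1]BC^a\neq\emptyset.$$

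**Proof:** We define a class $\mathcal S_n$ for each $n\ge1$. The witness is $\mathcal S_{2^k}$.

*Construction of $\mathcal S_n$.* A *task* is a triple $(T,\sigma,F)$, where $T$ is a finite set of machine indices (not tested for totality), $F\subset\mathbb N$ is finite, and $\sigma$ is a string avoiding $F$. Code tasks effectively by numbers so that the code exceeds every number occurring in $\sigma$ or $F$. The usual prime power coding does this.

For the task with code $e$, put $G=F\cup\{e\}$ and run the following program. Its current string $\rho$ always extends $\sigma$ and avoids $G$.

> **Initialization.** Set $\rho=\sigma$.
>
> **Stage $s$** ($s=0,1,2,\dots$).
>
> 1. If $s\notin G$, append $s$ to $\rho$.
> 2. For each $M\in T$ in turn, search by dovetailing for a string that extends $\rho$, avoids $G$ and $s$-refutes $M$. Replace $\rho$ by the first one found.

Let $g_e$ be the union of the successive strings $\rho$, and let $g_e$ be empty if $e$ codes no task. By the $s$-$m$-$n$ theorem there is a total computable $p$ with $\varphi_{p(e)}=g_e$.

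Call the task *good* if all its searches halt. In that case step 1 ensures that $g_e$ is total and takes every value outside $G$. Thus $O(g_e)=G$, and so

$$|O(g_e)|=|F|+1,\qquad \max O(g_e)=e. \tag{2}$$

Define

$$\mathcal S_n=\{g_e : e\text{ codes a good task }(T,\sigma,F)\text{ with }|F|<n\}.$$

*$\mathcal S_{2^k}\in QEX(L)\langle k\rangle$.* Let $f=g_e\in\mathcal S_{2^k}$ and $m=|O(f)|$, so that $1\le m\le 2^k$. The sentence

$$(\exists y_1)\cdots(\exists y_j)(\forall x)\Big[\bigwedge_{i<i'}y_i\ne y_{i'}\ \wedge\ \bigwedge_{i}\mathcal F(x)\ne y_i\Big] \tag{3}$$

belongs to every query language and says that $m\ge j$. The learner finds $m$ by binary search, using $k$ such queries. On input $f[t]$ it then outputs $p(y)$, where $y$ is the $m$-th smallest number absent from $f[t]$.

For large $t$, every value of $f$ below $e$ has appeared. Then $y=e$ by (2), so the conjectures converge to $p(e)$, an index for $f$.

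*No team of fewer than $n$ machines learns $\mathcal S_n$.* Let $\mathcal M$ be such a team. We find a function in $\mathcal S_n$ that no member approximates.

For a finite set $F$ and a string $\sigma$ avoiding it, define the set of disabled members

$$B(\sigma,F)=\{M\in\mathcal M: M\text{ approximates no function that extends }\sigma\text{ and avoids }F\}.$$

Among the pairs $(\sigma,F)$ that satisfy

$$|F|\le|B(\sigma,F)|, \tag{4}$$

choose one with $|F|$ as large as possible. This can be done because (4) holds when $F=\emptyset$, and (4) implies $|F|\le|\mathcal M|<n$. Put $T=\mathcal M-B(\sigma,F)$. Let $e$ be the code of $(T,\sigma,F)$, and let $G=F\cup\{e\}$.

This task is good. Suppose instead that a search for some $M\in T$, started from the string $\rho$, never halts. By Fact 3.2 b), $M\in B(\rho,G)$. Also $B(\sigma,F)\subseteq B(\rho,G)$, since $\rho$ extends $\sigma$ and $G\supseteq F$. As $M\notin B(\sigma,F)$, we obtain

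$$|B(\rho,G)|\ge|B(\sigma,F)|+1\ge|F|+1=|G|.$$

So $(\rho,G)$ satisfies (4), contrary to the maximality of $|F|$.

Hence $g_e\in\mathcal S_n$. No member of $B(\sigma,F)$ approximates $g_e$, because $g_e$ extends $\sigma$ and avoids $F$. No member of $T$ approximates $g_e$, by step 2 and Fact 3.2 a). Taking $n=2^k$ shows that $\mathcal S_{2^k}\notin[1,2^k-1]BC^a$ for every $a$. ■

The function $g_e$ does not depend on $a$. The team therefore fails even when the error bound may vary with the target.

Lee's Corollaries 3.6–3.8 follow by the same simulation as in [Lee], and we state them together. Here $EX^r$ denotes convergence to one program with at most $r$ errors.

**Corollary 3.4** Let $r,k\ge0$ and let $\mathcal I$ be $EX^r$ or $BC^r$. For all query languages $L$ and $L'$,

$$Q\mathcal I(L)\langle k+1\rangle\not\subseteq Q\mathcal I(L')\langle k\rangle.$$

In particular, the types $Q\mathcal I(L)\langle k\rangle$ increase strictly with $k$.

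**Proof:** The class $\mathcal S_{2^{k+1}}$ belongs to the left side. Given a learner with $k$ queries, form one passive machine for each sequence of $k$ answers. On $f[t]$, this machine simulates the learner with those answers for at most $t$ steps on the available data. It outputs the latest conjecture, or $0$ if there is none. The machine holding the true answers succeeds whenever the learner does. So the right side is contained in $[1,2^k]BC^r$, which does not contain $\mathcal S_{2^{k+1}}$. ■

## 4 Relationships with Team Inference

The proof did not use Smith's team hierarchy theorem, and it yields that theorem with no further work.

**Theorem 4.1** ([Smi82]) For every $n\ge2$, $\ [1,n]EX-\bigcup_{a}[1,n-1]BC^a\ne\emptyset$.

**Proof:** Take $\mathcal S_n$. For $1\le m\le n$, the $m$-th team member acts as the learner of Theorem 3.3 does after finding that $|O(f)|=m$. The lower bound was proved above for every $n$. ■

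In proving Theorem 3.9 of [Lee], Lee sketches a separation of $QEX([<])$ from all finite $EX$ teams, using a modified witness. Our classes need no modification and no order relation.

**Corollary 4.2** $\ QEX([\emptyset])-\bigcup_{n\ge1}\bigcup_{a\ge0}[1,n]BC^a\neq\emptyset$.

**Proof:** Take $\bigcup_n\mathcal S_n$. The learner asks (3) for $j=1,2,\dots$ until the answer is negative. This determines $|O(f)|$, and the learner continues as before. A team of $n$ machines already fails on $\mathcal S_{n+1}$. ■

## 5 Open problems

The two directions proposed in [Lee] are not settled here.

- *Simulating all teams by queries.* Lee asks for a language in which $k$ queries about genuine properties of the target have exactly the power of $2^k$ machines. The queries (3) concern such a property, but we have shown that they replace a team only on the classes $\mathcal S_n$.
- *Non-boolean queries.* The single question "how many values does $f$ omit?" has $n$ possible answers on $\mathcal S_n$ and suffices to learn it. These classes may be useful test cases for models with numerical answers.
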